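\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{\bf A short proof of the variation comparison inequality for the Gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $X$ be a Gamma random variable with any positive shape and scale parameters, and let $Z$ be standard normal. Sun, Hu and Sun showed, with the help of computer algebra, that $P\{|X-E[X]|\le\sqrt{{\rm Var}(X)}\}>P\{|Z|\le1\}$ and that this constant is best possible. We give a one-page proof of their theorem that can be checked by hand. When the shape parameter exceeds $1$, the cube-root substitution of Marsaglia and Tsang reduces the inequality to computing one derivative and expanding one cube. The remaining case follows from the convexity of the tail function.
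\end{abstract}

\section{Introduction}

How much mass must a classical distribution place below its mean, or within one standard deviation of it? Two well-known problems of this kind were settled in recent years. Chv\'atal's conjecture, which concerns the probability that a binomial variable does not exceed its mean, was proved through the work of Janson \cite{Ja21}, Barabesi et al. \cite{BPR23} and Sun \cite{Su21}. Tomaszewski's conjecture, which says that a Rademacher sum lies within one standard deviation of zero with probability at least $1/2$, was proved by Keller and Klein \cite{KK22}.

Sun, Hu and Sun \cite{SHS} answered the two corresponding questions for the Gamma distribution. Throughout, $X_{\alpha,\beta}$ denotes a Gamma random variable with shape $\alpha>0$ and scale $\beta>0$, and $Z$ denotes a standard normal random variable. Their first result is the following.

\begin{thm}\label{thm1}
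For all $\alpha,\beta>0$,
\begin{equation}\label{mean}
P\{X_{\alpha,\beta}\le E[X_{\alpha,\beta}]\}>\frac12,
\end{equation}
and the infimum of the left-hand side over $\alpha,\beta>0$ equals $\frac12$.
\end{thm}

Inequality (\ref{mean}) says that the median is smaller than the mean; see Chen and Rubin \cite{CR86} and Pinelis \cite{Pi21} for sharper statements. The main theorem of \cite{SHS}, and the subject of this paper, is the two-sided result.

\begin{thm}\label{thm2}
For all $\alpha,\beta>0$,
\begin{equation}\label{var}
P\left\{|X_{\alpha,\beta}-E[X_{\alpha,\beta}]|\le\sqrt{{\rm Var}(X_{\alpha,\beta})}\right\}>P\{|Z|\le1\}\approx0.6827,
\end{equation}
and the infimum of the left-hand side over $\alpha,\beta>0$ equals $P\{|Z|\le1\}$.
\end{thm}

Write $t(\alpha)$ for the left-hand side of (\ref{var}), which does not depend on $\beta$. The proof in \cite{SHS} establishes $t(\alpha+1)<t(\alpha)$ and then passes to the limit. It distinguishes four ranges of $\alpha$ and ends with the computer expansion of two polynomials, of degrees $124$ and $68$. The same authors later treated other continuous distributions in \cite{SHS2,SHS3}, and Zhang et al. \cite{ZHS} studied the problem for general infinitely divisible laws, where the normal bound can fail. We know of no other proof of Theorem \ref{thm2}.

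Our proof compares each Gamma distribution with the normal distribution directly. For $\alpha>1$, we write $X_{\alpha,1}=T(W)$ with an explicit cubic $T$ and check that
$$
P\{|W|\le1\}>P\{|Z|\le1\}\qquad\mbox{and}\qquad T([-1,1])\subset[\alpha-\sqrt\alpha,\alpha+\sqrt\alpha].
$$
For $\alpha\le1$, convexity gives $t(\alpha)\ge3/4$. No estimate of the Gamma function is needed. The intermediate inequality $t(\alpha+1)<t(\alpha)$ of \cite{SHS} is neither used nor reproved.

The idea that the cube root of a Gamma variable is nearly normal goes back to Wilson and Hilferty \cite{WH31}. The cubic $T$ is taken from the random number generator of Marsaglia and Tsang \cite{MT00}, which rests on the fact that the ratio of the densities of $W$ and $Z$ is largest at the origin. The derivative formula (\ref{der}) behind this fact is also known; see, for example, Greaves \cite[Appendix C.1]{Gr26}. What we add is the observation that $T$ maps $[-1,1]$ onto an interval centered exactly at the mean, with radius less than the standard deviation. Inequality (\ref{var}) then follows once the density ratio is symmetrized.

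Section 2 fixes the notation and, for completeness, proves Theorem \ref{thm1}. Section 3 proves Theorem \ref{thm2}.

\section{The probability of not exceeding the mean}

The probabilities in (\ref{mean}) and (\ref{var}) are unchanged by scaling. From now on we therefore take $\beta=1$ and write $X:=X_{\alpha,1}$. Then $E[X]={\rm Var}(X)=\alpha$, and $X$ has density
$$
f(x)=\frac{x^{\alpha-1}e^{-x}}{\Gamma(\alpha)},\qquad x>0.
$$
For $n\in\mathbb N$, the variable $X_{n,1}$ is distributed as a sum of $n$ independent standard exponential variables. The central limit theorem gives
\begin{equation}\label{clt}
\lim_{n\to\infty}P\{X_{n,1}\le n\}=\frac12,\qquad
\lim_{n\to\infty}t(n)=P\{|Z|\le1\}.
\end{equation}
In each theorem, the value of the infimum thus follows from the inequality.

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}\ \ The variable $Y:=\ln(X/\alpha)$ has density $g(y)=\alpha^{\alpha}e^{\alpha(y-e^y)}/\Gamma(\alpha)$ on $\mathbb R$. For $y>0$,
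$$
\frac{g(-y)}{g(y)}=e^{2\alpha(\sinh y-y)}>1.
$$
Hence $P\{Y\le0\}>P\{Y>0\}$, which is (\ref{mean}).\hfill$\square$

\section{Variation comparison with the normal distribution}

In this section we prove Theorem \ref{thm2}. Put $p:=P\{|Z|\le1\}$. By (\ref{clt}), it remains to show that
$$
t(\alpha)=P\{|X-\alpha|\le\sqrt\alpha\}>p\qquad\mbox{for all }\alpha>0.
$$

\subsection{Case $\alpha\le1$}

We use the classical sharpening of Markov's inequality for decreasing densities. Since $f$ is decreasing, $S(x):=P\{X>x\}$ is convex on $[0,\infty)$. With $b:=\alpha+\sqrt\alpha\ge2\alpha$, we get
$$
\alpha=\int_0^\infty S(x)\,dx\ge\int_0^b[S(b-u)+S(b+u)]\,du\ge2bS(b)\ge4\alpha S(b).
$$
As $\alpha-\sqrt\alpha\le0$, it follows that $t(\alpha)=1-S(b)\ge\frac34>p$.

\subsection{Case $\alpha>1$}

Define
$$
a:=\sqrt{9\alpha-3}>1,\qquad T(w):=\frac{(a+w)^3}{9a},\quad w>-a.
$$
The map $T$ is an increasing bijection from $(-a,\infty)$ onto $(0,\infty)$. Set $W:=T^{-1}(X)$ and $q:=P\{|W|\le1\}$. We will show that $t(\alpha)\ge q>p$.

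\medskip
\noindent{\bf Step 1:} $t(\alpha)\ge q$.\ \ Since $\alpha=\frac{a^2}{9}+\frac13$, expanding the cube gives
\begin{equation}\label{ends}
T(\pm1)=\alpha\pm\delta,\qquad\mbox{where }\ \delta:=\frac a3+\frac1{9a}.
\end{equation}
Moreover,
$$
\delta^2=\frac{a^2}{9}+\frac2{27}+\frac1{81a^2}<\frac{a^2}{9}+\frac13=\alpha.
$$
Hence $q=P\{|X-\alpha|\le\delta\}\le t(\alpha)$.

\medskip
\noindent{\bf Step 2:} $q>p$.\ \ Write the density of $W$ as $R(w)\varphi(w)$, where $\varphi$ is the standard normal density. Then $R(w)=0$ for $w\le-a$. For $w>-a$, using $3\alpha-1=a^2/3$, we have
$$
R(w)=\frac{f(T(w))T'(w)}{\varphi(w)}=C(a+w)^{a^2/3}\exp\left\{-\frac{(a+w)^3}{9a}+\frac{w^2}{2}\right\},
$$
where $C>0$ depends only on $\alpha$. The identity $(a+w)^3=a^3+3aw(a+w)+w^3$ yields
\begin{equation}\label{der}
\frac{R'(w)}{R(w)}=\frac{a^2}{3(a+w)}-\frac{(a+w)^2}{3a}+w=-\frac{w^3}{3a(a+w)}.
\end{equation}
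So $R$ is nondecreasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. Consequently,
$$
\rho(w):=\frac{R(w)+R(-w)}{2}
$$
is strictly decreasing on $[0,\infty)$. Since $\varphi$ is even,
$$
q=2\int_0^1\rho(w)\varphi(w)\,dw>\rho(1)\,p,\qquad
1-q=2\int_1^\infty\rho(w)\varphi(w)\,dw<\rho(1)(1-p).
$$
Thus $q(1-p)>\rho(1)\,p\,(1-p)>p(1-q)$, that is, $q>p$. This proves Theorem \ref{thm2}.\hfill$\square$

\begin{rem}
For $\alpha>1$, we have proved more than (\ref{var}). The probability already exceeds $P\{|Z|\le1\}$ when the standard deviation $\beta\sqrt\alpha$ is replaced by the smaller radius
$$
\beta\delta=\beta\left(\sqrt{\alpha-1/3}+\frac{1}{27\sqrt{\alpha-1/3}}\right).
$$
\end{rem}

\begin{rem}
Let $\alpha>1$. The end of Step 2 is the standard argument that a monotone likelihood ratio implies stochastic ordering, applied to $|W|$ and $|Z|$. It gives $P\{|W|\le\kappa\}>P\{|Z|\le\kappa\}$ for every $\kappa>0$. The special role of one standard deviation appears in Step 1. For $0<\kappa<a$, the interval $T([-\kappa,\kappa])$ has midpoint $\alpha+(\kappa^2-1)/3$, which is the mean only when $\kappa=1$. Numerical examples in \cite{SHS} show that the analogue of (\ref{var}) for $\kappa$ standard deviations fails for some Gamma distributions when $\kappa=1/2$ or $\kappa=2$.
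\end{rem}

\end{document}
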